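# HOW MANY RESPONSES IDENTIFY A SHARED INDEX? MODEL-BASED SUFFICIENT DIMENSION REDUCTION WITH DERIVED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multivariate adaptive varying index model regresses several responses on a vector of controls, with coefficients that depend on the covariates through $d$ shared indices. We ask whether this sharing identifies the indices when $c$ of the controls are determined by the covariates. Suppose that the covariates have a density, the design and coefficients are continuous, and the controls are not collinear given the indices. Let $\nu$ count the responses whose coefficient functions are linearly independent, modulo constants, along every index direction. We prove that the index space is unique if $\nu>c(c+1)$, and that this threshold is exact for every $d$. For $d=1$ and analytic designs we find the largest possible number of competing indices, which is finite exactly when $\nu>c(c+1)/2$. For $d\ge2$ and $c\ge1$ it is infinite up to $\nu=c(c+1)$.

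Identification does not restore the root-$n$ rate. Under smoothness, moment and exclusion conditions, and if the coefficients are not polynomials of low degree in any direction, an identified index can be estimated at the locally uniform rate $n^{-1/(4c+2)}$. For polynomial controls and normal errors this is the local minimax rate around such models without interaction, however many responses are observed.

KEY WORDS: central mean subspace; identifiability; minimax rate; multivariate response; varying index model; web geometry.

## 1. INTRODUCTION

Sufficient dimension reduction summarizes a covariate vector $x\in\mathbb R^p$ by a few linear combinations that retain its effect on a response $y\in\mathbb R^r$. Its target is the smallest subspace with this property (Cook and Li, 2002), possibly after adjustment for controls $z\in\mathbb R^q$ (Li et al., 2003). Fan et al. (2019) introduced a model-based version, the multivariate adaptive varying index model (MAVIM),
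$$
E(y\mid x,z)=\sum_{k=1}^q m_k(\beta^{\rm T}x)Z_k=M(\beta^{\rm T}x)^{\rm T}z. \tag{1.1}
$$
Here $\beta$ is $p\times d$ of rank $d$, with $1\le d<p$, and $M$ is the $q\times r$ matrix with rows $m_k^{\rm T}$. They let all $qr$ coefficient functions share $\beta$ in order to make ${\rm span}(\beta)$ identifiable, and they base a test for interactions on a root-$n$ estimate of it.

In this article we ask how much identification the sharing provides. If $E(zz^{\rm T}\mid x)$ is nonsingular, the data determine $M(\beta^{\rm T}x)$ and no difficulty arises. Controls are, however, often *derived* from the covariates. Examples are the powers of age, or the body mass index when $x$ contains weight and height. To see what can happen, let $z=(1,X_2)^{\rm T}$ and $S=X_1-X_2$. The two regressions
$$
X_1=S+X_2,\qquad X_1^2-X_1X_2=S^2+SX_2
$$
satisfy (1.1) with the shared index $X_1$, and also with the shared index $S$. It turns out that with one derived control, of any continuous form, no such example has three responses that are linearly independent in the sense of Section 2.

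Earlier identification results concern a single response. Lin and Kulasekera (2007) and Yuan (2011) treated single-index and additive index models. The closest result is that of Fan et al. (2003), for $r=d=1$ and $z=(1,x^{\rm T})^{\rm T}$: the index of a twice differentiable regression is unique unless the regression is a product of two linear forms plus an affine function. Lu et al. (2007) proved root-$n$ consistency in that model. These results use the special form of $z$. We know of none for general derived controls, or on what further responses contribute.

We describe a model by two integers: the number $c$ of derived controls, and an effective number $\nu\le r$ of responses. Assuming continuity and no collinearity given the index, we show that $\nu>c(c+1)$ identifies ${\rm span}(\beta)$, and that no smaller threshold does. For analytic designs we determine the largest possible number of competing subspaces for every $c$, $d$ and $\nu$. We then consider smooth designs whose derived controls omit $d$ of the covariates. An identified index whose coefficients are not of low polynomial degree can then be estimated at rate $n^{-1/(4c+2)}$. For polynomial controls this rate cannot be improved near the hypothesis of no interaction.

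Several of our tools have classical sources. The count of competing indices is modeled on the Castelnuovo-type bounds of Bol and Chern for the rank of a web (Pereira and Pirio, 2015). Those bounds concern additive relations among ridge functions, whereas our relations have variable coefficients. Our proof follows the hyperplane-by-hyperplane interpolation of Chung and Yao (1977). The upper bound on the rate extends a two-point inequality for polynomials (Pólya, 1931; Lakshman and Saunders, 1996), and the lower bound uses the Padé approximants of the exponential. Exponents of the same form arise in finite mixtures through moment matching (Heinrich and Kahn, 2018).

Section 2 states the results. Section 3 constructs the models that show they are sharp, and Section 4 concludes. The remaining proofs are in the Supplement, which follows the references.

## 2. METHODOLOGY DEVELOPMENT

Call a subspace of $\mathbb R^p$ *admissible* if (1.1) holds almost surely with $\beta$ replaced by a basis $b$ of that subspace and $M$ replaced by some measurable $\widetilde M$. Define
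$$
\Gamma(x)=E(zz^{\rm T}\mid x),\qquad N(x)=\ker\Gamma(x).
$$
Then ${\rm span}(b)$ is admissible if and only if, for some $\widetilde M$,
$$
\Gamma(x)\{M(\beta^{\rm T}x)-\widetilde M(b^{\rm T}x)\}=0\quad\text{almost surely}. \tag{2.1}
$$
We use the following conditions.

(C1) (*The Design*) There is a nonempty open convex set $\mathcal X\subset\mathbb R^p$ on which $x$ has a positive density, $\Gamma$ is continuous, and $N(x)$ has constant dimension $c$.

(C2) (*The True Index*) $M$ is continuous on $\mathcal U=\beta^{\rm T}\mathcal X$. For each $u\in\mathcal U$, no nonzero vector belongs to $N(x)$ for all $x\in\mathcal X$ with $\beta^{\rm T}x=u$.

Both conditions are local, since $\mathcal X$ may be a small part of the support. If $z$ consists of an intercept, $k$ functions of $x$, and further controls with a nonsingular covariance matrix given $x$, then $c=k$. The second part of (C2) says that, within $\mathcal X$, the controls are not collinear given the index. Without it, $M(u)$ would not be determined there even for known $\beta$.

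Responses that duplicate one another, or have constant coefficients, cannot help, and we discount them. The *rank* of a line segment $I\subset\mathcal U$ is
$$
r-\dim\{a\in\mathbb R^r: M(u)a\text{ is constant on }I\}.
$$
The *effective number of responses* $\nu$ is the largest integer with the following property: for every nonzero $e\in\mathbb R^d$, there is a nonempty open subset of $\mathcal U$ in which all segments parallel to $e$ have rank at least $\nu$.

For $d=1$ and analytic $M$, $\nu$ is the number of columns of $M$ that are linearly independent modulo constants. For smooth $M$, we have $\nu\ge k$ whenever, for each $e$, the stacked directional derivatives $\partial_eM(u),\partial_e^2M(u),\ldots$ have rank at least $k$ at some $u$.

**Theorem 1.** *Suppose that (C1) and (C2) hold and $\nu>c(c+1)$. Then every admissible subspace contains ${\rm span}(\beta)$.*

Thus the smallest admissible subspace exists and equals ${\rm span}(\beta)$. The threshold does not involve $p$, $d$ or the form of the controls. Since (C2) forces $c\le q-1$, the condition $\nu>q(q-1)$ always suffices.

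Below the threshold we can count the competing indices. For $\ell\ge2$, put
$$
\pi(c,\ell)=\frac{c(c+1)}2+\sum_{i\ge1}\{c+1-i(\ell-1)\}_+ .
$$
This equals $c(c+1)$ for $\ell=2$, and $c(c+1)/2$ for all $\ell\ge c+2$.

**Theorem 2.** *Let $d=1$. Suppose that (C1) and (C2) hold and $\Gamma$ is real analytic on $\mathcal X$. If there are $\ell\ge2$ distinct admissible lines, then $\nu\le\pi(c,\ell)$. In particular, if $\nu>c(c+1)/2$, there are at most $c+1$ admissible lines.*

**Theorem 3.** *Let $c\ge1$ and $p>d$. Among models that satisfy (C1) and (C2) with polynomial $\Gamma$ and $M$, the following occur.*

*(i) For $d=1$ and each $\ell\ge2$, a model with $r=\nu=\pi(c,\ell)$ and at least $\ell$ admissible lines.*

*(ii) For $d=1$, a model with $r=\nu=c(c+1)/2$ and infinitely many admissible lines.*

*(iii) For each $d\ge2$, a model with $\nu=c(c+1)$, infinitely many admissible subspaces of dimension $d$, and none of smaller dimension.*

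The three theorems combine into a complete answer for analytic designs.

**Corollary 1.** *Let $c,k\ge1$. Over all models that satisfy (C1) and (C2) with analytic $\Gamma$ and $\nu\ge k$, the largest number of admissible $d$-dimensional subspaces is as follows.*

| | $k\le c(c+1)/2$ | $c(c+1)/2<k\le c(c+1)$ | $k>c(c+1)$ |
|---|---|---|---|
| $d=1$ | $\infty$ | $\max\{\ell:\pi(c,\ell)\ge k\}$ | $1$ |
| $d\ge2$ | $\infty$ | $\infty$ | $1$ |

For example, let $d=1$ and $c=3$. Six effective responses can share infinitely many indices. Seven can share at most four, eight at most three, nine to twelve at most two, and thirteen only one.

We turn to estimation from a random sample of size $n$, with $d$ known. As in Fan et al. (2019), we take the upper $d\times d$ block of $\beta$ to be the identity. Then $\beta^{\rm T}x=x_d+Bv$, where $x_d=(X_1,\ldots,X_d)^{\rm T}$, $v=(X_{d+1},\ldots,X_p)^{\rm T}$, and $B$ is the free parameter.

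(C3) (*The Exclusion Restriction*) The law of $(x,z)$ is fixed, $z$ is bounded, and $x$ lies in $\mathcal X=(-1,1)^p$. The density $f$ of $x$ is positive, and $f$ and $\Gamma$ are infinitely differentiable on $\mathcal X$. The kernel $N(x)=N(v)$ has dimension $c$ and depends on $v$ only. No nonzero vector belongs to $N(v)$ for all $v$ in a nonempty open set.

(C4) (*The Parameter Space*) Fix an integer $s>d/2$ and a constant $R$. The pair $\theta=(B,M)$ belongs to $\Theta=\{\|B\|\le R,\ \|M\|_{C^s}\le R\}$, where $M$ is defined on a fixed closed ball containing all possible index values. The error $\varepsilon=y-E(y\mid x,z)$ satisfies $E\|\varepsilon\|^2\le R$.

Condition (C3) asks that the derived controls not involve the $d$ covariates used for normalization. Other controls may depend on all of $x$. Together, (C3) and (C4) imply (C1) and (C2).

Using indicator instruments as in Domínguez and Lobato (2004), let $\widehat\theta=(\widehat B,\widehat M)$ minimize over $\Theta$, to within $n^{-1/2}$,
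$$
D_n(\theta)=\sup_{t\in\mathbb R^p}\Big\|n^{-1}\sum_{i=1}^n z_i\{y_i-M(x_{d,i}+Bv_i)^{\rm T}z_i\}^{\rm T}1(x_i\le t)\Big\|.
$$
Fix $\theta_0=(B_0,M_0)$ with $M_0$ infinitely differentiable, $\|B_0\|<R$ and $\|M_0\|_{C^s}<R$. Write
$$
\Theta_\eta=\{\theta\in\Theta:\|B-B_0\|+\|M-M_0\|_{C^s}\le\eta\},\qquad U=\{u\in\mathbb R^d:\|u\|<1/2\}.
$$

**Theorem 4.** *Suppose that (C3) and (C4) hold, and that under $\theta_0$ only one $d$-dimensional subspace is admissible, as is the case when $\nu>c(c+1)$.*

*(i) If $\partial_e^{2c+1}M_0\not\equiv0$ on $U$ for every $e\ne0$, then for some $\eta>0$ and $C<\infty$,*
$$
\sup_{\theta\in\Theta_\eta}E_\theta\|\widehat B-B\|\le Cn^{-1/(4c+2)}.
$$

*(ii) If instead, for every $e\neq0$, the matrix $\partial_eM_0(u)$ has rank greater than $c$ at some $u\in U$, then the same bound holds with rate $n^{-1/2}$.*

Part (ii) shows that $c+1$ responses can give the root-$n$ rate, provided that they interact with the controls in sufficiently different ways. Without interactions, more responses do not help.

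**Theorem 5.** *Let $c\ge1$ and $z=(1,X_{d+1},\ldots,X_{d+1}^c)^{\rm T}$. Suppose that (C3) and (C4) hold, and that $\varepsilon$ is independent of $x$ with a fixed nonsingular normal law. Suppose that all rows of $M_0$ except the intercept row are constant. Then there is $\kappa>0$ such that, for every $\eta>0$, all large $n$ and every estimator $\widetilde B$,*
$$
\sup_{\theta\in\Theta_\eta}{\rm pr}_\theta\{\|\widetilde B-B\|\ge\kappa n^{-1/(4c+2)}\}\ge1/4 .
$$

Theorems 4(i) and 5 apply together when, for instance, the intercept row of $M_0$ lists all monomials of degree at most $k$, for any $k>c(c+1)$. Then $\nu=k$, and the local minimax rate is exactly $n^{-1/(4c+2)}$.

## 3. EXTREMAL MODELS

Throughout this section $v_1=X_{d+1}$ and $z=(1,v_1,\ldots,v_1^c)^{\rm T}$. A regression has the form (1.1) exactly when it can be written as a polynomial of degree at most $c$ in $v_1$, with coefficients that are functions of the index.

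### 3.1. Models with Several Index Spaces

The next two models prove Theorem 3. Let $x$ be uniform on $(-1,1)^p$, and let the true index be $u=x_d$. Then (C1) and (C2) hold for any polynomial $M$. In each model we specify a space $\mathcal V$ of polynomials in $(u,v_1)$ that contains $1,v_1,\ldots,v_1^c$. The regression functions are a basis of a complement of these $c+1$ polynomials in $\mathcal V$.

**Model I: A single index.** Choose distinct numbers $\lambda_1=0,\lambda_2,\ldots,\lambda_\ell$, and put $S_j=u-\lambda_jv_1$. Let $\mathcal V$ be spanned by

- all polynomials of degree at most $c$, and
- for each $i\ge1$, all homogeneous polynomials of degree $c+i$ that are divisible by $(S_1\cdots S_\ell)^i$.

In the coordinates $(S_j,v_1)$, each of these has degree at most $c$ in $v_1$. Hence all $\ell$ indices $S_j$ are admissible. The forms of degree $c+i$ span $(c+i+1-\ell i)_+$ dimensions, so
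$$
r=\nu=\binom{c+2}{2}+\sum_{i\ge1}(c+i+1-\ell i)_+-(c+1)=\pi(c,\ell).
$$
This proves (i). If we keep only the polynomials of degree at most $c$, every index $u-\lambda v_1$ is admissible, which proves (ii).

**Model II: Multiple indices.** For $d\ge2$, let $\mathcal V$ be spanned by the products of $c$ elements of
$$
\mathcal V_1={\rm span}\{1,\ v_1,\ u_1,\ldots,u_d,\ u_1^2+u_2v_1,\ u_3^2,\ldots,u_d^2\}.
$$
For any $\lambda$, set $u_1'=u_1-\lambda v_1$, $u_2'=u_2+\lambda^2v_1$, and $u_k'=u_k$ for $k\ge3$. Since
$$
u_1^2+u_2v_1=u_1'^2+(2\lambda u_1'+u_2')v_1,
$$
every element of $\mathcal V_1$ is affine in $v_1$ for fixed $u'$. So the index $u'$ is admissible for every $\lambda$.

On any line $u=u_0+te$, the restriction of $\mathcal V_1$ contains $1$, $v_1$, $t$ and $tt'$, where $t'=\alpha t+\gamma v_1$ is a nonzero linear form. If $\gamma\ne0$, the restriction of $\mathcal V$ contains $t^it'^j$ for $0\le i,j\le c$. If $\gamma=0$, it contains $v_1^it^j$ for $0\le i\le c$ and $0\le j\le2(c-i)$. Either list has $(c+1)^2$ independent members. Every segment therefore has rank at least $(c+1)^2-(c+1)$, and Theorem 1 gives $\nu=c(c+1)$.

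Finally, any subspace of dimension less than $d$ is orthogonal to a direction that changes $u$ but not $v_1$. Along that direction the controls and the proposed index are constant, while some $u_k\in\mathcal V$ is not. Such a subspace is not admissible. This proves (iii).

### 3.2. A Least Favorable Pair

We now prove Theorem 5. The diagonal Padé approximant of the exponential (Baker and Graves-Morris, 1996) satisfies
$$
Q(-t)e^t-Q(t)=O(t^{2c+1}),\qquad Q(t)=\sum_{k=0}^c\rho_kt^k,\qquad \rho_k=\frac{(2c-k)!\,c!}{(2c)!\,k!\,(c-k)!}. \tag{3.1}
$$

**Model III: Weak interactions that imitate a change of index.** Let $g$ be the intercept row of $M_0$, and let $\partial_1$ be the derivative in the first index. Obtain $M^\pm$ from $M_0$ by adding $\rho_k(\pm\delta)^k\partial_1^kg$ to the coefficient of $v_1^k$, for $k=1,\ldots,c$. Let $B^+=B_0$, and obtain $B^-$ by adding $\delta$ to the $(1,1)$ entry of $B_0$.

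Both pairs $(B^\pm,M^\pm)$ belong to $\Theta_\eta$ for small $\delta$. Put $u=x_d+B_0v$ and $h=\delta v_1$, and let $e_1$ be the first coordinate vector. The constant rows of $M_0$ cancel, and the two regression functions differ by
$$
\sum_{k=0}^c\rho_k(-h)^k\partial_1^kg(u+he_1)-\sum_{k=0}^c\rho_kh^k\partial_1^kg(u).
$$
In the Taylor expansion of this difference, the coefficient of $h^j\partial_1^jg(u)$ is the coefficient of $t^j$ in $Q(-t)e^t-Q(t)$. By (3.1), the difference is $O(\delta^{2c+1})$ uniformly in $x$.

The Kullback–Leibler divergence between the two samples is thus at most $Cn\delta^{4c+2}$. Take $\delta=2\kappa n^{-1/(4c+2)}$, with $\kappa$ so small that this bound is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $\|B^+-B^-\|=\delta$, any estimator errs by at least $\delta/2$ with probability at least $1/4$ under one of the two laws. This proves Theorem 5.

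## 4. CONCLUDING REMARKS

Sharing an index among responses does identify it, and the number of responses needed in the worst case is quadratic in the number of derived controls. In the Framingham analysis of Fan et al. (2019), $c=0$ as long as the exercise variables have a nonsingular covariance matrix given the body measurements. Adding the body mass index as a control would give $c=1$, and the two blood pressures would then be one response short of the guarantee in Theorem 1. Our thresholds are worst-case ones, so a particular model with fewer responses may still be identified.

Theorem 5 bears on interaction detection. The slow rate occurs around the hypothesis of no interaction, and it is $n^{-1/6}$ when a single covariate is also used as a control. Confidence regions for $B$ with diameter of order $n^{-1/2}$ cannot keep their level uniformly there.

Theorem 4 requires the exclusion restriction (C3), and we have not determined the sharp exponent without it. The estimator $\widehat\theta$ serves to establish the rate, and we have not studied its computation.

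## SUPPLEMENT: TECHNICAL DETAILS

### S.1. Proof of Theorem 1

Suppose that ${\rm span}(b)$ is admissible and does not contain ${\rm span}(\beta)$. Choose $\gamma$ with $b^{\rm T}\gamma=0$ and $e=\beta^{\rm T}\gamma\ne0$. Let $O\subset\mathcal U$ be a nonempty open set in which all segments parallel to $e$ have rank at least $\nu$.

Call $x\in\mathcal X$ *good* if
$$
\Gamma(x+t\gamma)\{M(\beta^{\rm T}x+te)-\widetilde M(b^{\rm T}x)\}=0\quad\text{whenever }x+t\gamma\in\mathcal X. \tag{S.1}
$$
By (2.1), Fubini's theorem and continuity in $t$, almost every $x$ is good. Hence, for some $u_0\in O$, the good points are dense in the fiber $\{x\in\mathcal X:\beta^{\rm T}x=u_0\}$.

We can choose good points $x^0,\ldots,x^c$ in this fiber with $\bigcap_jN(x^j)=\{0\}$. Indeed, $N(x^0)$ has dimension $c$. If the intersection so far contains some $h\ne0$, then (C2) and continuity give a good point of the fiber at which $\Gamma h\ne0$, and adding that point lowers the dimension.

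Put $H_j=\widetilde M(b^{\rm T}x^j)$. By (S.1) at $t=0$, the columns of $M(u_0)-H_j$ lie in $N(x^j)$, so this matrix has rank at most $c$. The space
$$
\mathcal A=\{a\in\mathbb R^r:H_ja=M(u_0)a,\ j=0,\ldots,c\}
$$
therefore has codimension at most $c(c+1)$. For $a\in\mathcal A$ and small $t$, (S.1) gives
$$
\Big\{\sum_{j=0}^c\Gamma(x^j+t\gamma)\Big\}\{M(u_0+te)-M(u_0)\}a=0 .
$$
The first factor is positive definite at $t=0$, and hence for small $t$. So $Ma$ is constant on a short segment through $u_0$ parallel to $e$, for all $a\in\mathcal A$. This segment has rank at most $c(c+1)<\nu$, a contradiction. $\square$

### S.2. Proof of Theorem 2

Let $b_0=\beta,b_1,\ldots,b_{\ell-1}$ span distinct admissible lines, with coefficient matrices $\widetilde M_0=M,\widetilde M_1,\ldots,\widetilde M_{\ell-1}$. For $(a,w)\in\mathbb R^r\times\mathbb R^q$, define the continuous function
$$
F_{a,w}(x)=\Gamma(x)\{M(\beta^{\rm T}x)a-w\}.
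$$
A *leaf* of type $i$ with offset $t$ is the convex set $\{x\in\mathcal X:b_i^{\rm T}x=t\}$. By (2.1), Fubini's theorem and continuity, almost every offset gives a leaf on the whole of which
$$
F_{a,w}(x)=\Gamma(x)\{\widetilde M_i(t)a-w\}\quad\text{for all }(a,w). \tag{S.2}
$$

*Step 1: choosing leaves.* Let $O$ be an open interval in which all segments have rank at least $\nu$, and fix $x^*\in\mathcal X$ with $\beta^{\rm T}x^*\in O$. Let $K=\ell(c+1)$. For $k=0,\ldots,K$, let $L_k$ be a leaf of type $i=k\bmod\ell$. Draw its offset $t_k$ uniformly from a short interval around $b_i^{\rm T}x^*$, independently for different $k$.

If the intervals are short enough, any two of these leaves of different types meet, and $t_K\in O$. Almost surely (S.2) holds on all of them. The leaf $L_k$ is preceded by
$$
n_k=k-\lfloor k/\ell\rfloor
$$
leaves of other types.

*Step 2: general position.* Fix $k\ge1$. Let $\mathcal H_k^*$ be the space of $h\in\mathbb R^q$ with $\Gamma h=0$ on $L_k$. Let $\mathcal H_k\supset\mathcal H_k^*$ be the space of $h$ with $\Gamma h=0$ on the $n_k$ intersections of $L_k$ with earlier leaves of other types. We claim that, almost surely,
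$$
\dim(\mathcal H_k/\mathcal H_k^*)\le(c+1-n_k)_+ . \tag{S.3}
$$

Condition on $t_k$ and impose the intersections one at a time. After the first, the space of surviving $h$ has dimension at most $c$. If it contains some $h\notin\mathcal H_k^*$, then $\Gamma h$ is a nonzero analytic function on the connected set $L_k$, so its zero set is null in $L_k$. By Fubini's theorem, this zero set contains the next intersection only for a null set of offsets. Each further intersection thus lowers the dimension, almost surely, until $\mathcal H_k^*$ is reached. This proves (S.3).

Fix offsets for which (S.2) and (S.3) hold for all $k$.

*Step 3: counting conditions.* Let $\mathcal L_k$ be the space of $(a,w)$ for which $F_{a,w}$ vanishes on $L_0\cup\cdots\cup L_k$. By (S.2), $\mathcal L_0$ has codimension at most $q$. For $k\ge1$ and $i=k\bmod \ell$, the map $(a,w)\mapsto\widetilde M_i(t_k)a-w$ sends $\mathcal L_{k-1}$ into $\mathcal H_k$, and $\mathcal L_k$ is the preimage of $\mathcal H_k^*$ in $\mathcal L_{k-1}$. Hence
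$$
\dim\mathcal L_K\ge r-\sum_{k\ge1}(c+1-n_k)_+=r-\pi(c,\ell).
$$
For the equality, note that $n_k$ takes each value $1,2,\ldots$ once as $k$ runs over the nonmultiples of $\ell$, and that $n_{i\ell}=i(\ell-1)$.

*Step 4: conclusion.* The leaf $L_K$ has type $0$, so $\mathcal H_K^*=\{0\}$ by (C2). Since $n_K\ge c+1$, (S.3) gives $\mathcal H_K=\{0\}$. Thus there are finitely many points of $L_K$, each on an earlier leaf of another type, whose kernels $N(x)$ have trivial intersection.

For $t$ near $t_K$, move each point slightly within its earlier leaf so that $\beta^{\rm T}x=t$. By continuity, the kernels still have trivial intersection. For $(a,w)\in\mathcal L_K$, the function $F_{a,w}$ vanishes at the moved points, so $M(t)a=w$ for all $t$ near $t_K$.

Therefore $(a,w)\mapsto a$ is injective on $\mathcal L_K$, and a short segment around $t_K$ has rank at most $\pi(c,\ell)$. Hence $\nu\le\pi(c,\ell)$. The last assertion of the theorem follows by taking $\ell=c+2$. $\square$

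### S.3. Two Lemmas on Polynomials

**Lemma 1.** *Let $\mathcal F$ and $\mathcal G$ be linear spaces of real univariate polynomials of degree at most $k$. Suppose that, for infinitely many $\sigma$, some $g\in\mathcal F$ of degree exactly $k$ satisfies $g(\cdot+\sigma)\in\mathcal G$. Then $\dim\mathcal F+\dim\mathcal G\ge k+2$.*

*Proof.* We use induction on $k$. The existence of a monic $g$ is the solvability of a linear system whose coefficients are polynomials in $\sigma$. The ranks of its matrix and its augmented matrix are constant outside a finite set, so a solution $g_\sigma$ exists for all large $\sigma$.

Normalize the polynomial $t\mapsto g_\sigma(\sigma t)$ to unit norm. Along a sequence $\sigma\to\infty$ it converges to a polynomial $G\ne0$ of some degree $j\le k$. Taking a basis of $\mathcal F$ with distinct degrees shows that the rescaled space $\{g(\sigma\,\cdot):g\in\mathcal F\}$ converges to the span of those $t^i$ for which $i$ is the degree of a member of $\mathcal F$. So $G(t)$ lies in this span. Likewise $G(t+1)$ lies in the corresponding span for $\mathcal G$.

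For $0\le i\le j$, let $Z_i$ be the number of distinct zeros of $G^{(i)}$ in $[0,1]$, and let $E_i$ be the number in $\{0,1\}$. Rolle's theorem gives $Z_{i+1}\ge Z_i-1+E_{i+1}$. Since $Z_0\ge E_0$ and $Z_j=0$, we get $\sum_iE_i\le j$. Thus at least $j+2$ of the $2j+2$ coefficients of $G(t)$ and $G(t+1)$ are nonzero.

It follows that the subspaces of $\mathcal F$ and $\mathcal G$ of degree at most $j$ have total dimension at least $j+2$. If $j=k$, as must happen when $k=0$, we are done. Otherwise differentiate both spaces $j+1$ times. This removes at least $j+2$ dimensions, and the resulting spaces satisfy the hypothesis with $k-j-1$ in place of $k$. By induction they have total dimension at least $k-j+1$, and the lemma follows. $\square$

**Lemma 2.** *Let $N(v)\subset\mathbb R^q$ be a continuous family of $c$-dimensional subspaces on an open ball $V$, with $\bigcap_{v\in V}N(v)=\{0\}$. Let $P$ be an $\mathbb R^q$-valued polynomial. Suppose that for every $\tau$ there is a vector $H(\tau)$ with*
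$$
P(\tau+v)-H(\tau)\in N(v)\quad\text{for all }v\in V.
$$
*Then $P$ has degree at most $2c$.*

*Proof.* Let $P\neq0$ have degree $k$. Choose finitely many $v^j\in V$ with $\bigcap_jN(v^j)=\{0\}$, and let $\Pi_j$ be the orthogonal projection onto $N(v^j)^\perp$. Then
$$
H(\tau)=\Big(\sum_j\Pi_j\Big)^{-1}\sum_j\Pi_jP(\tau+v^j),
$$
so $H$ is a polynomial of degree at most $k$.

Choose a direction $\gamma$ at which the top homogeneous part of $P$ takes a value $w\ne0$. Choose $v^*\in V$ with $w\notin N(v^*)$, and a unit vector $\xi_0\perp N(v^*)$ with $\xi_0^{\rm T}w\ne0$. Let $\mathcal E=N(v^*)\oplus\mathbb R\xi_0$, which has dimension $c+1$.

For small $\sigma$, the space $\mathcal E$ contains a unit vector $\xi_\sigma\perp N(v^*+\sigma\gamma)$. As $\sigma\to0$, its only possible limit points are $\pm\xi_0$. Hence $\xi_\sigma^{\rm T}w\ne0$ for small $\sigma$. The hypothesis, with $\tau=t\gamma$ and $v=v^*+\sigma\gamma$, gives
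$$
\xi_\sigma^{\rm T}P\{v^*+(t+\sigma)\gamma\}=\xi_\sigma^{\rm T}H(t\gamma)\quad\text{for all }t,
$$
and the left side has degree exactly $k$ in $t$. Apply Lemma 1 to
$$
\mathcal F=\{\xi^{\rm T}P(v^*+t\gamma):\xi\in\mathcal E\},\qquad \mathcal G=\{\xi^{\rm T}H(t\gamma):\xi\in\mathcal E\}.
$$
It yields $2(c+1)\ge k+2$. $\square$

### S.4. Proof of Theorem 4

Write $\mu_\theta(x)=M(x_d+Bv)$. For $\theta,\tilde\theta\in\Theta$, let $A=B-\widetilde B$, with operator norm $\|A\|$, and
$$
D=D(\theta,\tilde\theta)=\sup_t\big\|E[\Gamma(x)\{\mu_\theta(x)-\mu_{\tilde\theta}(x)\}1(x\le t)]\big\|.
$$
Let $J=2c+1$ in case (i) and $J=1$ in case (ii). The main task is to prove that, for some $\eta>0$,
$$
\|A\|^J\le CD\qquad\text{for all }\theta\in\Theta_\eta,\ \tilde\theta\in\Theta. \tag{S.4}
$$
Constants $C$ do not depend on $n$, $\theta$ or $\tilde\theta$.

*Step 1: removing $\widetilde M$.* Let $V$ be an open ball around $0\in\mathbb R^{p-d}$ with radius at most $\min\{1/2,1/(4R)\}$. Let $\Phi$ be the space of smooth, compactly supported $\phi:V\to\mathbb R^q$ with $\phi(v)\perp N(v)$ for all $v$ and $\int\phi=0$. We use the following fact about a continuous function $g:V\to\mathbb R^q$:
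$$
\int\phi^{\rm T}g=0\ \text{ for all }\phi\in\Phi\quad\Longrightarrow\quad g(v)-h\in N(v)\ \text{ on }V\text{, for some }h\in\mathbb R^q. \tag{S.5}
$$
To see this, consider all smooth, compactly supported $\phi$ with $\phi(v)\perp N(v)$. The functional $\int\phi^{\rm T}g$ vanishes on the kernel of $\phi\mapsto\int\phi$, so it equals $h^{\rm T}\int\phi$ for some $h$. The projection onto $N(v)^\perp$ is smooth, because $\Gamma$ is smooth with constant rank, and (S.5) follows.

A smooth $\psi$ with compact support in $\mathcal X$ satisfies $\psi(x)=(-1)^p\int1(x\le t)\,\partial_1\cdots\partial_p\psi(t)\,dt$. Therefore
$$
\Big\|\int\psi^{\rm T}f\,\Gamma\,(\mu_\theta-\mu_{\tilde\theta})\,dx\Big\|\le C\|\psi\|_{C^p}D.
$$
For $\phi\in\Phi$ and a smooth scalar $\omega$ with compact support in $U$, take
$$
\psi(x)=\omega(x_d+\widetilde Bv)\{f(x)\Gamma(x)\}^{+}\phi(v),
$$
where $+$ denotes the Moore–Penrose inverse. This $\psi$ is supported in a fixed compact subset of $\mathcal X$, and its $C^p$ norm is bounded uniformly in $\widetilde B$. Substitute $u=x_d+\widetilde Bv$. The term in $\widetilde M(u)$ vanishes because $\int\phi=0$, and we obtain
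$$
\Big\|\int\phi(v)^{\rm T}g_\omega(v)\,dv\Big\|\le C_{\omega,\phi}D,\qquad g_\omega(v)=\int\omega(u)M(u+Av)\,du. \tag{S.6}
$$

Since $g_\omega(v)=\int\omega(u-Av)M(u)\,du$, its derivatives of order $j$ are $O(\|A\|^j)$. Moreover, $\partial^\alpha g_\omega$ is a linear combination, with bounded coefficients, of the functions $g_{\omega'}$ with $\omega'$ a partial derivative of $\omega$. So (S.6) also holds for each fixed derivative $\partial^\alpha g_\omega$.

*Step 2: small $A$ in case (i).* On the finite-dimensional space of $\mathbb R^q$-valued polynomials $P$ of degree at most $J$, consider the functionals
$$
\lambda_{\alpha,\phi}(P)=\int\phi^{\rm T}\partial^\alpha P,\qquad |\alpha|\le J,\ \phi\in\Phi.
$$
If they all vanish at $P$, Taylor's formula gives $\int\phi(v)^{\rm T}P(\tau+v)\,dv=0$ for all $\tau$ and $\phi$. By (S.5) and Lemma 2, the homogeneous part $P_J$ of degree $J=2c+1$ is then zero. Hence each coefficient of $P_J$ is a fixed finite linear combination of the $\lambda_{\alpha,\phi}(P)$.

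Apply this, column by column, to the Taylor polynomial $P$ of $g_\omega$ at $0$ of degree $J$. We have $\|g_\omega-P\|_{C^J(V)}\le C\|A\|^{J+1}$, so Step 1 gives
$$
\|P_J\|\le C_\omega(D+\|A\|^{J+1}).
$$
Choose unit vectors $\gamma$ and $e$ with $A\gamma=\|A\|e$. Evaluating $P_J$ at $\gamma$ yields
$$
\|A\|^J\,\Big\|\int(\partial_e^J\omega)\,M\,du\Big\|\le C_\omega(D+\|A\|^{J+1}).
$$

By hypothesis and integration by parts, for each unit $e$ some $\omega$ makes this integral nonzero at $M=M_0$. By compactness of the sphere, there are finitely many $\omega$ such that the largest of the integrals is bounded away from zero, uniformly in $e$. The same holds for all $M$ close to $M_0$. So there are $\eta_0,\delta_0>0$ such that (S.4) holds whenever $\theta\in\Theta_{\eta_0}$ and $\|A\|\le\delta_0$.

*Step 3: small $A$ in case (ii).* Expand $g_\omega$ to first order in (S.6). The constant term drops out, so
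$$
\Big\|\iint\{\partial_{Av}\omega(u)\}\,\phi(v)^{\rm T}M(u)\,du\,dv\Big\|\le C_{\omega,\phi}(D+\|A\|^2). \tag{S.7}
$$
Suppose that, for $M=M_0$ and some $A\ne0$, the left side vanishes for all $\omega$ and $\phi$. Integrate by parts and use (S.5). For each $u\in U$ there is then a matrix $H$ such that the columns of $\partial_{Av}M_0(u)-H$ lie in $N(v)$ for all $v\in V$.

This matrix is affine in $v$. Its minors of order $c+1$ vanish on $V$, and hence for all $v$. Dividing by $\|v\|$ and letting $v\to\infty$ along a ray shows that ${\rm rank}\,\partial_eM_0(u)\le c$ for all $u\in U$ and all $e$ in the range of $A$. This contradicts the hypothesis.

The integral in (S.7) is linear in $A$. By compactness of $\{\|A\|=1\}$, finitely many pairs $(\omega,\phi)$ make the largest left side at least a positive multiple of $\|A\|$, for all $M$ close to $M_0$. Again (S.4) holds for $\theta\in\Theta_{\eta_0}$ and $\|A\|\le\delta_0$, with suitable $\eta_0,\delta_0>0$.

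*Step 4: large $A$.* We claim that, for some $\eta\le\eta_0$, $D$ is bounded away from zero when $\theta\in\Theta_\eta$ and $\|A\|\ge\delta_0$. Otherwise there are $\theta_k\to\theta_0$ and $\tilde\theta_k\in\Theta$ with $\|B_k-\widetilde B_k\|\ge\delta_0$ and $D(\theta_k,\tilde\theta_k)\to0$. By the Arzelà–Ascoli theorem, a subsequence of $\tilde\theta_k$ converges uniformly to a pair $(\widetilde B,\widetilde M)$ with $\widetilde B\ne B_0$. This pair satisfies (2.1) under $\theta_0$, which contradicts uniqueness. Since $\|A\|\le2R$, (S.4) follows.

*Step 5: the sampling error.* The entries of the summands in $D_n$, indexed by $\Theta$ and $t$, form a class with envelope $C(1+\|y\|)$. A $C^s$ ball in $d$ variables has sup-norm entropy $O(\epsilon^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The entries are Lipschitz in $B$, and the orthants form a Vapnik–Chervonenkis class. The uniform entropy integral of the class is therefore finite, because $s>d/2$.

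For such a class, the expected supremum of the centered sample means is at most $Cn^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Hence
$$
W_n=\sup_{\tilde\theta\in\Theta}|D_n(\tilde\theta)-D(\theta,\tilde\theta)|
$$
satisfies $E_\theta W_n\le Cn^{-1/2}$. By the definition of $\widehat\theta$, we have $D(\theta,\widehat\theta)\le2W_n+n^{-1/2}$. Now (S.4) and Jensen's inequality give
$$
E_\theta\|\widehat B-B\|\le Cn^{-1/(2J)}
$$
uniformly on $\Theta_\eta$. $\square$
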